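# Incremental Network Design with Two Sources per Commodity: A Log-Squared Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder it is to schedule the expansion of a network than to design it for a single period. We study incremental network design with $k$ uncapacitated commodities on undirected networks, where each commodity may be supplied from either of two sources. The single-period fixed-charge problem has an $O(\log k)$-approximation. For the incremental problem, we derive an $O(\log^2 k)$-approximation, and we show that instances of size $n$ cannot be approximated within $\log^{2-\varepsilon} n$ unless NP has randomized quasi-polynomial algorithms. We also determine the integrality gap of the time-indexed formulation, unconditionally, up to powers of $\log\log n$.

## 1 Introduction

Suppose that several commodities are shipped through a network in every period of a planning horizon, each along a shortest available route, and that one new link can be built per period. The order of construction determines the total shipping cost. A planner who can solve the single-period problem, in which links are bought at a fixed charge, has an obvious strategy: compute designs for a decreasing sequence of charges and build them in turn. If the single-period problem is solved only approximately, however, its error is paid twice. A design with too many links is finished late, and a design with long routes is expensive to operate while the next one is under construction. These two errors multiply. Is this a weakness of the strategy, or a property of multi-period design?

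We show that it can be a property of the problem. Baxter et al. [4] introduced a class of incremental network design problems, gave a 4-approximation for one commodity, and proposed the multi-commodity problem as an extension. We concentrate on its uncapacitated version on undirected networks, with at most two alternative sources per commodity. For $k$ commodities and instance size $n$, we prove the following.

- No polynomial-time algorithm has ratio $\log^{2-\varepsilon} n$, unless NP has randomized quasi-polynomial algorithms (Theorem 1). In contrast, the single-period problem has an $O(\log k)$-approximation.
- The time-indexed formulation has integrality gap $\Omega(\log^2 n/(\log\log n)^5)$ (Theorem 2).
- A schedule within $O(\log^2 k)$ of the linear programming bound can be found in polynomial time (Theorem 4).

The algorithm comes from a general result. If one link is built per period and additional links never increase the operating cost, then an $\alpha$-approximation for the fixed-charge problem gives a $4(1+\varepsilon)\alpha^2$-approximation for the incremental problem (Theorem 3). Theorem 1, our main result, shows that under its assumption the exponent 2 cannot be lowered. Its proof needs the second source. With one source per commodity, the algorithm still applies, but our lower bound is only $\log^{1-\varepsilon}n$.

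Section 2 defines incremental problems and their single-period counterparts, and Section 3 reviews related work. Section 4 introduces the multi-commodity problem. Sections 5 and 6 contain the lower bounds, Section 7 the algorithm, and Section 8 some open questions.

## 2 Incremental and Fixed-Charge Design Problems

We are given a network with link set $E=E_e\cup E_p$, where the links in $E_e$ exist and the $m$ links in $E_p$ are potential. For $F\subseteq E_p$, let $f(F)\ge 0$ be the cost of operating the network $E_e\cup F$ for one period. We assume that $f$ is nonincreasing and can be evaluated in polynomial time.

A *schedule* is an ordering of $E_p$. If $F_j$ denotes its first $j$ links, its cost is
$$\sum_{j=0}^{m} f(F_j).$$
The *incremental problem* asks for a schedule of minimum cost, and we denote that cost by OPT. When $f$ is the distance between two given nodes, this is the problem analyzed in [4].

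The associated single-period problem is the *fixed-charge problem*: given $\lambda>0$, find $F\subseteq E_p$ minimizing $\lambda|F|+f(F)$.

## 3 Literature review

Following [4], incremental network design has been studied for maximum flows [16], minimum spanning trees [9], and other combinatorial problems [12]. We are not aware of earlier approximation bounds for the multi-commodity extension.

Concatenating solutions of growing size is a standard approach to latency objectives [5]. Archer et al. [2] obtain these solutions from a Lagrangian subproblem. Happach et al. [14] extend the histogram argument of Feige et al. [10] and turn an $\alpha$-approximation for a maximum-density subproblem into a $4\alpha$-approximation for an ordering problem. Theorem 3 is a short adaptation of these ideas. Since the loss in [14] is linear in $\alpha$, one might hope for a linear loss with a fixed-charge subroutine as well. Theorem 1 rules this out, under its assumption.

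The undirected fixed-charge problem with one source per commodity is a case of nonuniform buy-at-bulk network design. Chekuri et al. [6] gave the first polylogarithmic approximation. A recent preprint of Gholami and Hajiaghayi [11] achieves $O(\log k)$ against the natural linear program and proves a matching integrality gap. Our upper bounds for the multi-commodity problem use their algorithm, while our lower bounds are independent of it. On general directed networks, the fixed-charge problem contains directed Steiner forest, which is much harder to approximate [8].

Andrews [1] proved $\log^{1/2-\varepsilon}n$ hardness for nonuniform buy-at-bulk, and Chuzhoy et al. [7] proved $\Omega(\log\log n)$ hardness for a single sink. Hershkowitz et al. [15] proved strong hardness for length-constrained Steiner forest when lengths may be exceeded by a factor below 3. All three results assume that NP has no suitable quasi-polynomial algorithms.

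Our reduction needs large gaps in the number of links and in route length simultaneously, and it combines two networks. The first follows Andrews in routing pairs through random copies of label links with few short cycles. The second draws on the recursive composition in [7], the set systems of Lund and Yannakakis [17], and the critical branching process behind the group Steiner tree lower bound of Halperin and Krauthgamer [13].

## 4 The Incremental Network Design Problem with Multi-Commodity Flows

The network is undirected, and each link has a nonnegative length. There are $k\ge2$ commodities with unit demand. Commodity $i$ has a sink $t_i$ and a set $S_i$ of one or two sources, at least one of which is connected to $t_i$ by existing links. The operating cost is
$$f(F)=\sum_{i=1}^k\ \min_{s\in S_i}\operatorname{dist}_{E_e\cup F}(s,t_i).$$
We call the resulting incremental problem INDP-MC. Its size $n$ is the total number of nodes, links and commodities.

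Up to a factor of two, INDP-MC is a special case of the directed extension proposed in [4]. Replace every link by two opposite arcs, and give each commodity an origin with existing arcs of length zero to its sources. Such one-way connectors, which carry no through traffic, are a common way to attach origins to a transportation network. The factor of two accounts for building the two directions separately.

For $y\in[0,1]^{E_p}$, let $\tilde f(y)$ be the minimum total length of a fractional routing in which each commodity sends one unit from $S_i$ to $t_i$, with at most $y_e$ of it on each potential link $e$. The time-indexed formulation is
$$\min\ \sum_{j=0}^m\tilde f(y^j)\quad\text{s.t.}\quad 0=y^0\le y^1\le\dots\le y^m\le 1,\qquad \sum_{e\in E_p}(y^j_e-y^{j-1}_e)\le1\quad(1\le j\le m).$$
With binary $y$, its value is OPT. Let LP be the value of its linear relaxation.

**An example.** Let $h\ge 2$ be an integer, and consider a single commodity whose source and sink are joined by an existing link of length $h^2$. They are also joined by three disjoint paths of potential links:

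| Path | Number of links | Length |
|---|---|---|
| $P_1$ | $1$ | $h$ |
| $P_2$ | $h$ | $1$ |
| $P_3$ | $h^2$ | $0$ |

Building $P_1,P_2,P_3$ in this order costs $3h^2$, whereas starting with $P_3$ costs $h^4$. The fixed-charge optimum is $\min\{h^2,\lambda+h,\lambda h+1,\lambda h^2\}$. For every $\lambda$, either the empty design or $P_3$ is within a factor $h$ of it. Thus an $h$-approximation may never reveal $P_1$ or $P_2$, although overlooking both loses a factor $h^2/3$.

Our reduction replaces $P_1$ and $P_2$ by designs that are computationally hard to find.

## 5 Complexity

**Theorem 1.** *Consider INDP-MC with two sources per commodity.*

*(a) For every $\varepsilon>0$, there is no polynomial-time $\log^{2-\varepsilon}n$-approximation unless NP has bounded-error randomized quasi-polynomial algorithms.*

*(b) Suppose that, for some $\delta>0$, 3-SAT formulas of size $\nu$ cannot be decided in randomized time $2^{O(\nu^\delta)}$. Then there is no polynomial-time approximation with ratio $o(\log^2n/(\log\log n)^5)$.*

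We reduce from label cover. An instance consists of a bipartite multigraph with sides $U,V$, edge set $C$ and no isolated vertices, an alphabet $\Sigma$ of size $q\ge2$, and a map $\pi_c:\Sigma\to\Sigma$ for each $c\in C$. Put $W=U\cup V$. A labeling $\sigma:W\to\Sigma$ satisfies the constraint $c=(u,v)$ if $\pi_c(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of constraints satisfied by one labeling.

We use the following consequence of the PCP theorem [3] and parallel repetition [18]. Given a 3-SAT formula of size $\nu$ and $\gamma\in(0,1/2)$, one can construct in time $\nu^{O(\log(1/\gamma))}$ an instance with $q\le\gamma^{-O(1)}$ whose value is 1 if the formula is satisfiable and at most $\gamma$ otherwise.

Fix a label cover instance and an integer $h\ge2$, and put
$$\gamma=2^{-19}h^{-4},\qquad g=\lceil\log_2(2^{15}q^2)\rceil,\qquad \ell=2g+1,\qquad D=h^2\ell,\qquad \beta=\frac{h}{384\ln(2h+1)}.$$
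In the next two lemmas, existing links have length 1 and potential links have length 0. Both constructions take time polynomial in the stated size bounds. The first network takes the role of $P_1$.

**Lemma 1.** *There is a randomized construction of size $\exp(O(\log|C|+h\log^2q))$ that, with probability at least $4/5$, produces a network $A$, pairs $(s_i,t_i)$ for $i=1,\dots,k_1$ with $k_1\ge1$, and an integer $m_1$ with the following properties.*

*(a) If the value is 1, some set of $m_1$ potential links gives every pair a path of length $\ell$.*

*(b) If the value is at most $\gamma$, then every set $F$ of at most $h^2m_1$ potential links serves at most $k_1/4$ pairs. Here $F$ serves pair $i$ if there is an $s_i$–$t_i$ path of length at most $h\ell$ using existing links, links of $F$, and additional zero-length "express links" $s_jt_j$ with $j\ne i$.*

*Proof.* Put $L=h\ell$, $\zeta=2qg$ and $X=40|C|\zeta^{3L}$. For every $w\in W$ and $a\in\Sigma$, create a *pool* $(w,a)$ of $x_w=X\deg(w)$ potential links. All potential links are node-disjoint. Let $m_1=\sum_wx_w=2|C|X$.

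For every constraint $c=(u,v)$, create $8qX$ pairs, each with its own two nodes. A pair has one *route* for every $a\in\Sigma$. To form this route, draw $g$ links from pool $(u,a)$ and $g$ links from pool $(v,\pi_c(a))$, and join them in series from $s_i$ to $t_i$ by $\ell$ new existing links, called *connectors*. Each of the two $g$-tuples is called a *group*. All draws are independent and uniform, and each pair makes $\zeta$ of them.

The *incidence graph* is the bipartite multigraph on pairs and potential links with one edge per draw. Delete every pair that lies on a cycle of this graph containing at most $L$ pairs, and delete its connectors. Two parallel edges count as a cycle, so the routes of a surviving pair are internally node-disjoint paths. This defines $A$.

If $\sigma$ satisfies all constraints, building the pools $(w,\sigma(w))$ completes one route of every pair. This proves (a).

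*Two random events.* At most $8q^2x_w$ groups are drawn from pool $(w,a)$. Hence the expected number of draws that hit a given link is at most $8q^2g\le\zeta^2$.

To trace a cycle with $j$ pairs through a given pair, choose a draw of the current pair and then a draw of a new pair that hits the same link. Do this $j-1$ times, and finally choose two draws that close the cycle. All draws involved are distinct, so the expected number of such cycles is at most $(\zeta\cdot\zeta^2)^{j-1}\zeta^2/X$. A pair is therefore deleted with probability at most $2\zeta^{3L}/X\le1/20$. With probability at least $9/10$, at least half of the pairs survive.

Call a pool *sparse* if every set of at most $x_w/2$ of its links contains fewer than $x_w/4$ groups, counted with multiplicity. A pool fails to be sparse with probability at most
$$2^{x_w}\binom{8q^2x_w}{x_w/4}2^{-gx_w/4}\le\left(512\,\mathrm e\,q^2\,2^{-g}\right)^{x_w/4}\le2^{-X}.$$
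There are at most $2|C|q$ pools, so all are sparse with probability at least $9/10$. We prove (b) assuming that both events occur.

*Short paths.* Define $\bar F$ by starting from $F$ and applying the following rule as long as possible: if all but one link of a group of a surviving pair are present, add the missing link. We claim that a served pair $i$ has a route whose potential links all belong to $\bar F$.

For a set $J$ of pairs containing $i$, let $G_J$ consist of $\bar F$, the connectors of the pairs in $J$, and the express links of the pairs in $J\setminus\{i\}$. A path serving $i$ has at most $L$ connectors, and it lies in $G_J$ when $J$ is the set of their owners. Choose an inclusion-minimal $J\ni i$ with $|J|\le L$ such that $G_J$ contains a simple $s_i$–$t_i$ path $P$.

Suppose that $J\neq\{i\}$. The part of the incidence graph formed by the draws of $J$ is a forest. Root each component at a pair, using $i$ for its own component, and let $j\ne i$ be a pair of greatest depth. Then $j$ shares at most one potential link with the other pairs in $J$. Let $\Theta$ be the union of the routes and the express link of $j$.

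By minimality, $P$ uses a connector or the express link of $j$. It can enter and leave $\Theta$ only at the ends of a shared link. So there is such a link $e$, and the part of $P$ in $\Theta$ is a path between the ends of $e$ that avoids $e$. Since the routes of $j$ are internally disjoint, this subpath uses every other link of the route containing $e$. The closure rule gives $e\in\bar F$. Replacing the subpath by $e$ yields a path in $G_{J\setminus\{j\}}$, a contradiction. Thus $J=\{i\}$ and $P$ is a route of $i$, as claimed.

*Counting served pairs.* Call pool $(w,a)$ *heavy* if it contains more than $x_w/4$ links of $F$, and *light* otherwise. Each application of the closure rule completes a new group. After $x_w/4$ applications in a light pool, we would have a set of at most $x_w/2$ links containing $x_w/4$ groups, contrary to sparsity.

Hence $\bar F$ has at most $x_w/2$ links in a light pool and contains fewer than $x_w/4$ of its groups. Over all light pools, this gives at most $q|C|X/2$ groups. These account for at most $1/16$ of the $8q|C|X$ original pairs.

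Let $\Lambda_w$ be the set of labels $a$ for which $(w,a)$ is heavy. Every other served pair belongs to a constraint $c=(u,v)$ with $\pi_c(\Lambda_u)\cap\Lambda_v\ne\emptyset$. From $\sum_w|\Lambda_w|x_w/4\le|F|\le h^2m_1$ we obtain
$$\sum_{(u,v)\in C}(|\Lambda_u|+|\Lambda_v|)\le8h^2|C|.$$
So at most $|C|/32$ constraints have $|\Lambda_u|+|\Lambda_v|>256h^2$.

Choose a random label from every nonempty $\Lambda_w$. Each remaining constraint with $\pi_c(\Lambda_u)\cap\Lambda_v\ne\emptyset$ is then satisfied with probability at least $2^{-14}h^{-4}$. There are consequently at most $2^{14}h^4\gamma|C|=|C|/32$ of these.

In total, at most $1/16+1/32+1/32=1/8$ of the original pairs are served. This is at most a quarter of the surviving pairs. ∎

The second network takes the role of $P_2$.

**Lemma 2.** *One can construct a network $B$ of size $(Dq|C|)^{O(h)}$, with a root $r$ and $k_2$ terminals, such that the following holds for $m_2=2k_2$.*

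*(a) If the value is 1, some set of $m_2$ potential links puts every terminal at distance 1 from $r$.*

*(b) If the value is at most $\gamma$, then every set $F$ of fewer than $\beta m_2$ potential links puts fewer than $k_2/4$ terminals within distance $D$ of $r$.*

*Proof.* Identify the labels with distinct nonzero vectors in a binary vector space with at most $2q$ elements, and let $\Xi$ be the set of characters $a\mapsto(-1)^{\langle\xi,a\rangle}$ of that space. For a uniform $\chi\in\Xi$, we have $\mathbb E\chi(a)=0$, and $\mathbb E\chi(a)\chi(b)=0$ for $a\neq b$.

A *test* is an element of $Q=C\times\Xi$. For $u\in U$, $v\in V$ and $a\in\Sigma$, define
$$Q(u,a)=\{(c,\chi):u\in c,\ \chi(\pi_c(a))=1\},\qquad Q(v,a)=\{(c,\chi):v\in c,\ \chi(a)=-1\}.$$
For a labeling $\sigma$ and a test $\tau=(c,\chi)$ with $c=(u,v)$, the number of sets $Q(w,\sigma(w))$ containing $\tau$ is
$$\mu_\sigma(\tau)=1+\tfrac12\big(\chi(\pi_c(\sigma(u)))-\chi(\sigma(v))\big).\tag{1}$$

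Put $p=8(D+2)$. For every word $\omega=(j_1,\tau_1,\dots,j_i,\tau_i)$ with $0\le i\le h$, indices in $\{1,\dots,p\}$ and tests in $Q$, we define a *block of type $\omega$*. It is a network of potential links with two ends.

- If $i=h$, it is a path of two links, called a *leaf block*, and $\omega$ is called an *address*.
- If $i<h$, it is a series composition of $p$ *sections*, of types $(\omega,1),\dots,(\omega,p)$.
- A section of type $(\omega,j)$ is a series composition of one part for each $w\in W$. The part for $w$ consists of $q$ parallel branches. Branch $(w,a)$ is a series composition of fresh blocks of types $(\omega,j,\tau)$, one for each $\tau\in Q(w,a)$.

Take the block whose type is the empty word, and let $r$ be one of its ends. For every address, add a terminal and join it by existing links to the midpoints of all leaf blocks of that type. This is $B$. It has $k_2=(p|Q|)^h$ terminals. Since $\sum_{w,a}|Q(w,a)|=q|Q|$, it has $q^hk_2$ leaf blocks.

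If $\sigma$ satisfies all constraints, then $\mu_\sigma\equiv1$. The end-to-end path that always takes the branches $(w,\sigma(w))$ therefore contains exactly one leaf block of every address. This proves (a).

For (b), suppose that $|F|<\beta m_2$ and that at least a quarter of the terminals are within distance $D$ of $r$. Call a block or section *complete* if $F$ contains a path inside it between its ends. Choose a uniformly random address $(j_1,\tau_1,\dots,j_h,\tau_h)$. For $1\le i\le h$, let $N_i$ be the number of complete sections of type $(j_1,\tau_1,\dots,\tau_{i-1},j_i)$. Let $N_{h+1}$ be the number of complete leaf blocks with the chosen address.

*Every level has many complete types.* Fix a word $\omega$ of depth $i-1$. Let $R_j$ consist of the inner nodes of all sections of type $(\omega,j)$ and the terminals whose addresses begin with $(\omega,j)$.

A path can leave $R_j$ only through an end of one of these sections. For $1\le j<p$, a node joining sections $j$ and $j+1$ of a block of type $\omega$ has neighbors only in $R_j\cup R_{j+1}$. Thus a path from a terminal in $R_j$ to $r$ crosses, from one side to the other, either all of $R_1,\dots,R_{j-1}$ or all of $R_{j+1},\dots,R_p$.

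Call $j$ *empty* if no section of type $(\omega,j)$ is complete. A crossing that visits no terminal stays in one section, which is then complete. So crossing $R_j$ has length at least 2 when $j$ is empty.

If $R_j$ contains a terminal within distance $D$ of $r$, there are therefore at most $D/2$ empty indices on one side of $j$. At most $D+2=p/8$ empty indices have this property. Averaging over $\omega$ gives $1/4\le\Pr(N_i\ge1)+1/8$, that is,
$$\Pr(N_i\ge1)\ge\tfrac18\qquad(1\le i\le h).\tag{2}$$

*The counts fluctuate.* For every complete section, fix a labeling $\sigma$ such that all blocks on the branches $(w,\sigma(w))$ are complete. Condition on the address up to $j_i$. Write $N=N_i$, and let $\sigma_1,\dots,\sigma_N$ be the labelings of the sections counted by $N_i$. Put
$$M_i=\sum_{b=1}^N\mu_{\sigma_b}(\tau_i).$$
All sections of a complete block are complete, so $N_{i+1}\ge M_i$. By (1), we have $0\le M_i\le2N$, and the conditional mean of $M_i$ is $N$.

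Suppose that $1\le N\le h$. Combining $\sigma_b$ on $U$ with $\sigma_{b'}$ on $V$ satisfies at most a fraction $\gamma$ of the constraints. Since $N^2\gamma\le1/2$, at least half of the constraints $c=(u,v)$ have $\pi_c(\sigma_b(u))\ne\sigma_{b'}(v)$ for all $b,b'$.

For such a constraint, $M_i-N=\frac12\sum_a z_a\chi(a)$ with integers $z_a$ satisfying $\sum_a|z_a|=2N$. Its mean square over $\chi$ is $\frac14\sum_az_a^2\ge N/2$. The conditional variance of $M_i$ is therefore at least $N/4$.

*Fluctuations require additional links.* Define
$$\varphi(x)=\int_0^{\min\{x,2h\}}\ln\frac{2h+1}{t+1}\,dt.$$
This function is concave and nondecreasing, with $\varphi(0)=0$ and slope at most $\kappa=\ln(2h+1)$. For $1\le N\le h$, we have $\varphi''\le-1/(3N)$ on $(0,2N)$. By Taylor's formula, the conditional mean of $\varphi(M_i)$ is then at most
$$\varphi(N)-\frac{N/4}{6N}=\varphi(N)-\frac1{24}.$$
For all other $N$, it is at most $\varphi(N)$ by Jensen's inequality. Since $\varphi(N_{i+1})\le\varphi(M_i)+\kappa(N_{i+1}-M_i)$, it follows that
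$$\mathbb E\varphi(N_{i+1})\le\mathbb E\varphi(N_i)-\tfrac1{24}\Pr(1\le N_i\le h)+\kappa(\mathbb EN_{i+1}-\mathbb EN_i).$$
Summing over $i$ and using $\varphi\ge0$ and $\varphi(N_1)\le\kappa N_1$ gives
$$\sum_{i=1}^h\Pr(1\le N_i\le h)\le24\kappa\,\mathbb EN_{h+1}.\tag{3}$$

Now $\mathbb EN_i\le\mathbb EN_{h+1}\le|F|/(2k_2)<\beta$. Markov's inequality gives $\Pr(N_i>h)\le\beta/h\le1/16$, so by (2) the left side of (3) is at least $h/16$. The right side is less than $24\kappa\beta=h/16$, a contradiction. ∎

*Proof of Theorem 1.* Assume that the construction in Lemma 1 succeeds, and put $\theta=k_1m_1m_2$. Form an instance of INDP-MC as follows.

1. Take $A$, give its connectors length $h$, and subdivide each potential link into $k_1m_2$ potential links.
2. For every pair $i$, take a copy $B_i$ of $B$ and identify its root with $t_i$. Subdivide each potential link of $B_i$ into $hm_1$ potential links.
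3. Join $s_i$ to $t_i$ by an existing link of length $D$, and also by an *express path* of $h^2m_1m_2$ potential links of length zero.
4. For every pair $i$ and every terminal $z$ of $B_i$, create a commodity with sources $\{s_i,z\}$ and sink $t_i$.

There are $k=k_1k_2$ commodities, and
$$\log n=O\big(h(\log|C|+\log^2q+\log h)\big).\tag{4}$$

Suppose that the value is 1. First build the design of Lemma 1(a), which takes $\theta$ periods. Next build the design of Lemma 2(a) in every $B_i$, which takes $h\theta$ periods. Then build the express paths, which takes $h^2\theta$ periods. During these three stages, each commodity pays at most $D$, $h\ell=D/h$ and $1$ per period, respectively. Afterwards it pays nothing. Hence
$$\mathrm{OPT}\le k\,(\theta D+\theta D+h^2\theta)\le3k\theta D.\tag{5}$$

Suppose instead that the value is at most $\gamma$, and let $|F|<\beta h\theta/4$. A subdivided link or an express path is useful only if all of it has been built. We exclude three kinds of pairs.

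- Fewer than $h^2m_1$ original links of $A$ are finished, so at most $k_1/4$ pairs are served in the sense of Lemma 1(b).
- At most $\beta k_1/(4h)\le k_1/6$ pairs have a finished express path.
- Fewer than $\beta k_1m_2/4$ original links are finished in the copies of $B$, so at most $k_1/4$ copies contain $\beta m_2$ or more of them.

At least $k_1/3$ pairs $i$ remain. Each copy of $B$ meets the rest of the network in a single node. Thus a simple $s_i$–$t_i$ path uses no link of any copy, and a simple path from a terminal of $B_i$ to $t_i$ stays in $B_i$.

For a remaining pair, an $s_i$–$t_i$ path of length below $D$ would avoid the links of length $D$ and have fewer than $h\ell$ connectors, so the pair would be served. Hence $\operatorname{dist}(s_i,t_i)\ge D$. By Lemma 2(b), at least three quarters of the terminals of $B_i$ are also at distance at least $D$ from $t_i$. It follows that $f(F)\ge kD/4$. This applies to at least $\beta h\theta/4$ periods of every schedule, so
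$$\mathrm{OPT}\ge\beta h\,k\theta D/16.\tag{6}$$

The ratio between (6) and (5) is $\beta h/48=\Omega(h^2/\log h)$, and any better approximation distinguishes the two cases. For a formula of size $\nu$, we have $q=h^{O(1)}$ and $\log|C|=O(\log h\log\nu)$. By (4), the instance size and the running time of the reduction are at most $\exp(O(h\log h\,\log(h\nu)))$.

For (a), we may assume $\varepsilon<1$. Take $h=\lceil(\log\nu)^{4/\varepsilon}\rceil$. The reduction runs in quasi-polynomial time, and $\log n\le h^{1+\varepsilon/4+o(1)}$. Consequently $\log^{2-\varepsilon}n=o(h^2/\log h)$.

For (b), take $h=\lceil\nu^{\delta/2}\rceil$. Then $\log n=O(h\log^2h)=o(\nu^\delta)$, and $\log^2n/(\log\log n)^5=O(h^2/\log h)$. ∎

Zero lengths are inessential. Multiply all lengths by $km(m+1)$ and give each potential link length 1. Measured in the original units, this changes the cost of any schedule by at most 1. After subdividing the existing links, we see that Theorem 1 holds even if all lengths equal 1.

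Without the copies of $B$, the construction needs only one source per commodity.

**Proposition 1.** *For every $\varepsilon>0$, INDP-MC with one source per commodity has no polynomial-time $\log^{1-\varepsilon}n$-approximation unless NP has bounded-error randomized quasi-polynomial algorithms.*

*Proof.* Omit step 2, shorten each express path to $hm_1m_2$ links, and use the pairs as commodities. If the value is 1, building the design of Lemma 1(a) and then the express paths costs at most $2k_1\theta D$.

If the value is at most $\gamma$ and $|F|<h\theta/4$, then at most $k_1/4$ pairs are served and at most $k_1/4$ express paths are finished. Thus $f(F)\ge k_1D/2$, and $\mathrm{OPT}\ge hk_1\theta D/8$. The gap is $h/16$, and the choice of $h$ in Theorem 1(a) completes the proof. ∎

## 6 The Linear Programming Bound

The same construction shows, with no complexity assumption, that the linear relaxation can underestimate the optimum by almost $\log^2n$.

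**Theorem 2.** *There are arbitrarily large instances of INDP-MC with two sources per commodity for which $\mathrm{OPT}/\mathrm{LP}=\Omega(\log^2n/(\log\log n)^5)$.*

*Proof.* Let $q$ be the smallest power of two with $q\ge2/\gamma^2$. Let $U$, $V$ and $\Sigma$ be copies of the field $\mathbb F_q$, and impose the constraint $\pi_{uv}(a)=a+uv$ for every $u\in U$ and $v\in V$.

A labeling determines $q$ distinct lines $x\mapsto ux+\sigma(u)$ and $q$ distinct points $(v,\sigma(v))$. The satisfied constraints are their incidences. If line $u$ contains $r_u$ of the points, then $\sum_ur_u(r_u-1)\le q^2$, and hence $\sum_ur_u^2\le2q^2$. By the Cauchy–Schwarz inequality, the value is at most $\sqrt{2/q}\le\gamma$.

Fix a successful outcome of Lemma 1 and form the instance in the proof of Theorem 1. Then (6) holds, and (4) gives $\log n=O(h\log^2h)$. It remains to show that $\mathrm{LP}\le3k\theta D$.

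In $A$, put $y_e=1/q$ on every potential link. The total is $m_1$. Each pair can send $1/q$ along each of its $q$ disjoint routes, and so attains the length in Lemma 1(a).

In $B$, put $y_e=q^{-h}$ on every potential link. The total is $m_2$. Consider a terminal whose address contains the tests $(c_1,\chi_1),\dots,(c_h,\chi_h)$. Choose independent labelings $\sigma_1,\dots,\sigma_h$, with $\sigma_i$ uniform among those satisfying $c_i$. Since $\pi_{c_i}$ is a bijection, each $\sigma_i(w)$ is uniform in $\Sigma$.

The end-to-end path that follows $\sigma_i$ in all sections at level $i$ therefore contains each potential link with probability $q^{-h}$. By (1), it always contains a leaf block adjacent to the terminal. Joining the terminal to that block and following the path back to $r$ defines a feasible unit flow of length 1.

Copy these values to the subdivided links. Increase $y$ by a total of one unit per period, first on $A$, then on the copies of $B$, and then on the express paths. The three stages have the same durations and cost bounds as in (5). ∎

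## 7 Approximation Algorithm

We return to the general setting of Section 2. Let $d_0\ge d_1\ge\dots\ge d_m=f(E_p)$ be reference values, and let $\alpha\ge1$. Assume that for every $\lambda>0$ a subroutine returns a set $F(\lambda)$ with
$$\lambda|F(\lambda)|+f(F(\lambda))\le\alpha\min_{0\le j\le m}(\lambda j+d_j).\tag{7}$$
For $d_j=\min\{f(F):|F|\le j\}$, this says precisely that the subroutine is an $\alpha$-approximation for the fixed-charge problem. For these values, $\sum_jd_j\le\mathrm{OPT}$.

Algorithm 1 lowers the charge until the subroutine finds a design whose fixed-charge cost is below the current operating cost. It builds that design and repeats.

**Algorithm 1** Scheduling with a fixed-charge subroutine.

```
H ← ∅                                   {links already scheduled}
while f(H) > 2α f(E_p) do
    v ← f(H);  λ ← v
    while λ|F(λ)| + f(F(λ)) ≥ v do
        λ ← λ/(1+ε)
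    append the links of F(λ) \ H to the schedule
    H ← H ∪ F(λ)
append the links of E_p \ H to the schedule
```

**Theorem 3.** *Let $0<\varepsilon\le1$. Under (7), Algorithm 1 makes $O(\varepsilon^{-1}m\log(2\alpha m))$ subroutine calls and returns a schedule of cost at most $4(1+\varepsilon)\alpha^2\sum_{j=0}^md_j$. In particular, an $\alpha$-approximation for the fixed-charge problem gives a $4(1+\varepsilon)\alpha^2$-approximation for the incremental problem.*

*Proof.* Call an iteration of the outer loop a *phase*. In a phase, $\alpha d_m<v/2$. By (7) with $j=m$, the inner loop stops at the latest when $\lambda\le v/(2\alpha m)$. The set it finds has operating cost below $f(H)$, so it contains a new link. There are thus at most $m$ phases, which gives the bound on the number of calls.

For $u\ge0$, let $\psi(u)$ be the number of indices $j\in\{0,\dots,m\}$ with $2\alpha d_j\ge u$. This function is nonincreasing, and $\int_0^\infty\psi(u)\,du=2\alpha\sum_jd_j$.

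Consider a phase that stops at charge $\lambda$ and lowers the operating cost from $v$ to $v'$. The inner loop cannot stop at $\lambda=v$, because a nonempty set pays at least $v$ in charges and $f(\emptyset)\ge v$. So the charge $\lambda'=(1+\varepsilon)\lambda$ was tried and rejected. By (7),
$$v\le\alpha(\lambda'j+d_j)\qquad(0\le j\le m).$$
Every index $j\le v/(2\alpha\lambda')$ therefore has $2\alpha d_j\ge v$. Since $2\alpha d_m<v$, we have $m>v/(2\alpha\lambda')$, and hence $\psi(v)\ge v/(2\alpha\lambda')$.

The phase lasts at most $|F(\lambda)|\le(v-v')/\lambda$ periods, each of which costs at most $v$. Its cost is thus at most
$$(v-v')\frac v\lambda\le2\alpha(1+\varepsilon)\int_{v'}^v\psi(u)\,du.$$
After the last phase, the operating cost is some $v^*\le2\alpha d_m$. The remaining periods cost at most $(m+1)v^*=\int_0^{v^*}\psi(u)\,du$. The intervals of integration do not overlap, and summing gives the result. ∎

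For INDP-MC, we use Theorem 1.1 of Gholami and Hajiaghayi [11]. Its input is an undirected network with nonnegative link prices and lengths, together with $k$ source–sink pairs. In deterministic polynomial time, it finds one path per pair such that the price of their union plus the sum of their lengths is at most $O(\log k)$ times the optimum of the flow relaxation. In that relaxation, link $e$ is bought to an extent $y_e\in[0,1]$, and each pair sends a unit flow with at most $y_e$ on $e$.

**Theorem 4.** *With at most two sources per commodity, the fixed-charge problem for INDP-MC has a polynomial-time $O(\log k)$-approximation, and a schedule of cost $O(\log^2k)\cdot\mathrm{LP}$ can be found in deterministic polynomial time.*

*Proof.* Put $d_j=\min\{\tilde f(y):\sum_ey_e\le j\}$. These values are nonincreasing, and $d_m=f(E_p)$. Every feasible solution of the time-indexed relaxation has $\sum_ey^j_e\le j$, so $\sum_jd_j\le\mathrm{LP}\le\mathrm{OPT}$.

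Given $\lambda$, solve the linear program $\min_y\{\lambda\sum_ey_e+\tilde f(y)\}$. Its value is at most $\min_j(\lambda j+d_j)$, which is at most the fixed-charge optimum. For each commodity, keep a source that supplies at least half of its flow, and scale the flow from that source to one unit. Replace each $y_e$ by $\min\{1,2y_e\}$.

This gives a fractional solution with one source per commodity and at most twice the cost. Apply the algorithm of [11], with price $\lambda$ on potential links and price zero on existing links. The potential links it uses satisfy (7) with $\alpha=O(\log k)$. Theorem 3 with $\varepsilon=1$ completes the proof. ∎

By Theorem 2, this guarantee relative to LP is tight up to powers of $\log\log n$. Moreover, a general polynomial-time conversion with ratio $O(\alpha^{2-\varepsilon})$ in place of Theorem 3 would give an $O(\log^{2-\varepsilon}n)$-approximation for INDP-MC. By Theorem 1(a), no such conversion exists unless NP has randomized quasi-polynomial algorithms.

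## 8 Conclusions and Extensions

For the problems of Section 2, passing from fixed-charge design to incremental design at most squares the approximation ratio, up to a constant. We have shown that, unless NP has randomized quasi-polynomial algorithms, the square is necessary for undirected uncapacitated networks with two sources per commodity. The best polynomial-time ratio for that problem is $(\log n)^{2\pm o(1)}$. Unconditionally, the same expression describes the worst-case integrality gap of its time-indexed formulation.

With one source per commodity, the best ratio lies between $\log^{1-\varepsilon}n$ and $O(\log^2k)$ under the same assumption, and we have not determined it. If the two sources in our reduction were merged, a route could switch between $A$ and the copies of $B$, and the proof would no longer apply. It would be interesting to know whether an algorithm can always exploit such switches.

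Another direction is to restrict the network. Our first construction relies on a random incidence graph with few short cycles, which is far from the structure of road and rail networks. Whether sequencing causes more than a constant additional loss on planar networks is a natural next question.
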